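# Calibrating a microscope from one bead image: a smooth wavefront on a circular pupil is determined up to its twin in all but finitely many focal planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point spread function (PSF) of a microscope is governed by an unknown phase on a circular pupil, the wavefront. We consider the scalar diffraction model of a wide-field or confocal microscope, with known radial pupil amplitude, known bead and, in the confocal case, a known pinhole of positive area. We show that one image determines a $C^\infty$ wavefront among all $C^\infty$ wavefronts, up to a constant and the classical twin, provided an explicit nonresonance condition holds at one point of the rim of the pupil. For every smooth wavefront, this condition holds in all but finitely many focal planes. Under a stronger condition on the rim, which sufficient defocus ensures, the inversion is Hölder stable with every exponent below one on $C^\infty$-compact classes. On such classes the wavefront can be estimated from a Poisson image of the whole plane with exposure $n$ at the rate $n^{-1/2+\epsilon}$, for every $\epsilon>0$. Under the nonresonance condition, and for a round bead and pinhole, we also determine exactly which aberrations produce a symmetric image.

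*Key words and phrases.* Image analysis, phase retrieval, identifiability, nonparametric estimation, reflection symmetry, Zernike polynomials, confocal microscopy.

## 1. Introduction

Deconvolution in fluorescence microscopy requires the point spread function of the instrument, which is usually measured by imaging a small bead. Such images are dim, so structural information about the PSF is valuable. Bissantz, Holzmann and Pawlak (2010) estimated the axes of reflection symmetry of a confocal PSF. They used these axes to reduce noise and to draw conclusions about the optical system. Their simulations also showed that a slightly misspecified parametric PSF can perform worse than a symmetrized nonparametric one.

Behind this work lies the question of what one bead image reveals about the optics when no parametric model is imposed. In the wide-field case the PSF is the squared modulus of the Fourier transform of a function on the disc. The modulus of that function is known, and its phase $W$, the wavefront, is not. The wavefront and its *twin* $-W(-x)$ always give the same PSF. Is there any other ambiguity?

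This is the two-intensity phase problem of Gerchberg and Saxton (1972). Foley and Butts (1981) proved uniqueness up to the twin for wavefronts spanned by the nine lowest Zernike polynomials. Klibanov (2006) obtained a nonparametric theorem for a square support, under additional conditions on the phase. For discrete two-dimensional signals, uniqueness holds outside a null set [Hayes (1982); see Chimitt et al. (2025) for its use in wavefront sensing]. Other approaches use several measurements [Gonsalves (1982), Jaming and Rathmair (2022)] or a known reference wave [Maretzke (2015)]. Grohs, Koppensteiner and Rathmair (2020) survey the subject, and Centofanti et al. (2026) illustrate the practical difficulty of working from a single in-focus image. We know of no published uniqueness theorem for one image and general smooth wavefronts on a circular pupil.

In this paper we prove such a theorem, both for the wide-field PSF and for the confocal PSF, which is a product of an excitation and a detection factor. The hypothesis involves two derivatives of the even part of $W$ at one point of the rim. The competing wavefront need only be smooth. Whatever the smooth wavefront, the hypothesis can fail in only finitely many focal planes. Under a stronger hypothesis we obtain almost Lipschitz stability, and hence an almost parametric rate of estimation over infinite-dimensional classes.

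The proofs use the dark rings of the PSF. Their complex zeros, together with the decay of the PSF, determine the Taylor series of $W$ at two antipodal points of the rim. The zeros and these two series then determine $W$ everywhere. The description of phase ambiguities by conjugation of zeros goes back to Akutowicz (1956) and Walther (1963). The use of asymptotics to control all but finitely many zeros is familiar in one dimension; see Klibanov, Sacks and Tikhonravov (1995). Our passage from a linearized problem to Hölder stability follows an idea of Stefanov and Uhlmann (2009). The main new step is the rigidity of the Taylor series at the rim (Lemma 3).

Section 2 introduces the model, and Section 3 states the results on uniqueness and stability. Section 4 gives examples. Section 5 treats symmetry and estimation, and Section 6 concludes. The main proofs are in the Appendix.

## 2. Wavefronts and image formation

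### 2.1. Wavefronts

Let $D$ be the closed unit disc, with polar coordinates $(r,\theta)$. We write $\omega=\omega(\theta)=(\cos\theta,\sin\theta)$ for a point of the rim. A *wavefront* is a real function $W\in C^\infty(D)$, smooth up to the rim. Its even part, odd part and twin are
$$W^{\pm}(x)=\tfrac12\{W(x)\pm W(-x)\},\qquad \widetilde W(x)=-W(-x).$$
On the rim we define
$$\chi_W(\theta)=2\,\partial_rW^+(\omega)-\partial_\theta^2W^+(\omega).$$
This function is $\pi$-periodic, and $\chi_{\widetilde W}=-\chi_W$.

### 2.2. The point spread function

Let $\alpha\in C^\infty(D)$ be a known positive radial amplitude, scaled to equal one on the rim. For a wavenumber $\kappa>0$ put
$$F_{W,\kappa}(\xi)=\int_D\alpha(x)e^{i\kappa W(x)}e^{-ix\cdot\xi}\,dx,\qquad k_{W,\kappa}(y)=|F_{W,\kappa}(\kappa y)|^2 .$$
We consider the two PSFs
$$h_W=k_{W,1}\,q_W,\qquad q_W=\begin{cases}1&\text{(wide-field)},\\ p*k_{W,\mu}&\text{(confocal)}.\end{cases}\tag{1}$$
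Here $\mu>0$ is the known ratio of the emission to the excitation wavenumber. The pinhole $p$ is a known probability density with compact support. Both light paths pass through the same pupil. All theorems below hold in both models.

Adding a constant to $W$, or passing to $\widetilde W$, leaves $h_W$ unchanged. Adding a linear function, called a tilt, translates $h_W$. A change of focal plane replaces $W$ by $W+t\Phi$, where $\Phi$ is a smooth radial function with nonzero slope at the rim. Examples are $\Phi=r^2$ and $\Phi=(1-s^2r^2)^{1/2}$ with $0<s<1$.

### 2.3. The bead image

The bead is a known probability measure $b$ with compact support, and its image is $f_W=b*h_W$. The Fourier transform of $h_W$ is continuous and supported in the disc $\mathcal B=\{|t|\le 2+2\mu\}$. Hence $f_W$ is real analytic. Since $\hat b\ne0$ almost everywhere, the values of $f_W$ on any nonempty open set determine $h_W$.

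## 3. Wavefront identification

### 3.1. Uniqueness

The restriction of $W^+$ to the rim always has critical points. We require one of them to be nonresonant.

**Assumption 1.** There is a point $\omega_0=\omega(\theta_0)$ of the rim with $\partial_\theta W^+(\omega_0)=0$ at which the numbers
$$A=\partial_\theta^2W^+(\omega_0),\qquad B=\partial_rW^+(\omega_0)$$
satisfy $B\neq0$ and $A/B\notin\{2,4,6,\dots\}$.

**Theorem 1.** *Let the wavefront $W$ satisfy Assumption 1, and let $V$ be any wavefront. If $f_V=f_W$ on a nonempty open set, then $V-W$ or $V-\widetilde W$ is constant.*

The assumption does not restrict the odd part of $W$, or the behavior of $W$ away from the rim. The next result shows how rarely it fails.

**Theorem 2.**

(a) *Assumption 1 holds if $\partial_rW^+$ has no zero on the rim. It also holds if $\chi_W$ has no zero.*

(b) *For every wavefront $W$, there are at most finitely many $t\in\mathbb R$ for which $W+t\Phi$ violates Assumption 1. There are none if $\partial_rW^+$ is larger at some maximum point of $W^+$ on the rim than at some minimum point.*

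(c) *The wavefronts satisfying Assumption 1 contain an open dense subset of the space of wavefronts with the $C^\infty$ topology.*

Thus, outside finitely many planes, a single image determines $W+t\Phi$ up to a constant and the twin. The value of $t$ need not be known.

**Remark 1.** Some regularity is necessary, because phase vortices cause well-known ambiguities. The pupil functions $e^{i(r^2+2\theta)}$ and $e^{i(r^2-2\theta)}$ have the same wide-field PSF and are not twins. They are discontinuous only at the center.

### 3.2. Stability

**Assumption 2.** The class $\mathcal K$ of wavefronts is compact in $C^\infty(D)$, that is, closed and bounded in every $C^s$ norm. Each $W\in\mathcal K$ satisfies $\int_DW=0$ and $\chi_W>0$ on the whole rim.

The first normalization removes the constant, and the sign of $\chi_W$ removes the twin. Since $\chi_{W+t\Phi}=\chi_W+2t\,\partial_r\Phi|_{r=1}$, any compact class satisfies the sign condition after sufficient defocus.

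**Theorem 3.** *Under Assumption 2, for every $\gamma\in(0,1)$ there is a constant $C$ such that*
$$\|V-W\|_\infty\le C\,\|h_V-h_W\|_{L^\infty(\mathbb R^2)}^{\gamma}\qquad\text{for all }V,W\in\mathcal K .$$

## 4. Examples

*Rotationally symmetric aberrations.* Suppose $W^+$ is radial with nonzero slope at the rim, as for defocus or spherical aberration. By Theorem 2(a), uniqueness holds whatever the odd part is.

*Astigmatism.* Let
$$W=c\,R_{pq}(r)\cos q(\theta-\beta)+W_{\rm rad}+W_{\rm odd}.$$
Here $R_{pq}$ is a radial Zernike polynomial with $q\neq0$ even, $c\ne0$, and the last two terms are arbitrary smooth radial and odd functions. We have $R_{pq}(1)=1$ and $R_{pq}'(1)=\{p(p+2)-q^2\}/2>0$. By Theorem 2(b), uniqueness holds in every focal plane.

*A case not covered.* The wavefront $W=0$ violates Assumption 1. It is nevertheless determined by its wide-field PSF, because only constant wavefronts maximize $k_{W,1}(0)$. So the assumption is not necessary for uniqueness.

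## 5. Calibrating the PSF

### 5.1. What a symmetric image says about the optics

**Theorem 4.** *Let the bead and the pinhole be rotationally invariant. Let $W$ satisfy Assumption 1 and be orthogonal in $L_2(D)$ to the affine functions. Then $f_W$ is invariant under the isometry $y\mapsto\Gamma y+y_0$, with $\Gamma$ orthogonal, if and only if*
$$y_0=0,\qquad W^-\circ\Gamma=W^-,\qquad W^+\circ\Gamma=\pm W^+ .$$

*Proof.* We have $f_W(\Gamma y+y_0)=f_V(y)$ with $V(x)=W(\Gamma x)-y_0\cdot\Gamma x$. By Theorem 1, invariance means that $V$ equals $W$ or $\widetilde W$ up to a constant. Projection onto the affine functions shows that both $y_0$ and the constant vanish. Now compare even and odd parts. ∎

Write $W=\sum c_{pq}R_{pq}(r)e^{iq\theta}$. Under the hypotheses of Theorem 4, the image is rotationally invariant exactly when $W$ is radial. It has the two orthogonal mirror axes $\beta$ and $\beta+\pi/2$ exactly when both of the following hold:

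- $c_{pq}=0$ for all odd $q$;
- the numbers $c_{pq}e^{iq\beta}$ are all real or all purely imaginary.

The pattern studied by Bissantz, Holzmann and Pawlak (2010) consists of two orthogonal axes without rotational invariance. Under these hypotheses, it excludes coma and trefoil of every order. It also forces a nonradial even term, such as astigmatism.

### 5.2. Estimation

First suppose that we observe
$$Z_{ij}=f_W(y_{ij})+\epsilon_{ij}$$
at the points $y_{ij}$ of a square grid of width $\Delta$ that lie in a fixed disc. The errors are independent and centered, with uniformly bounded variances. Let $\hat W_\Delta$ be a least squares estimate over a $C^\infty$-compact class of wavefronts containing $W$.

**Theorem 5.** *If $W$ satisfies Assumption 1, then, as $\Delta\to0$, the uniform distance from $\hat W_\Delta$ to the set $\{W+c,\widetilde W+c:c\in\mathbb R\}$ tends to zero in probability.*

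Next suppose that the photon positions $y_1,y_2,\dots$ form a Poisson process on $\mathbb R^2$ with intensity $nf_W$, where $n$ is known. Put $T_n(t)=n^{-1}\sum_je^{-it\cdot y_j}$. Let $\hat W_n$ minimize $\|T_n-\hat f_V\|_{L_2(\mathcal B)}$ over $V\in\mathcal K$, where $\hat f_V$ is the Fourier transform of $f_V$.

**Theorem 6.** *Suppose that Assumption 2 holds and that $\hat b$ has no zero in $\mathcal B$, as is the case for a small bead. Then, for every $\gamma\in(0,1)$,*
$$\sup_{W\in\mathcal K}E\|h_{\hat W_n}-h_W\|_\infty^2=O(n^{-1}),\qquad \sup_{W\in\mathcal K}E\|\hat W_n-W\|_\infty^2=O(n^{-\gamma}).$$
*If $\mathcal K$ contains a nontrivial line segment, then the second supremum is at least $c/n$ for every estimator and all $n\ge1$.*

## 6. Conclusions

In the model (1), a single bead image identifies a smooth wavefront up to a constant and the twin, outside finitely many focal planes. With enough defocus, the absence of a parametric model costs less than any power of the exposure.

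Several questions remain open. We do not know whether non-twin smooth wavefronts with the same PSF exist in the exceptional planes. The proofs assume that both wavefronts are $C^\infty$, and they do not cover a point pinhole or vectorial diffraction. The constant in Theorem 3 comes from a compactness argument and is not explicit. For a bounded field of view we have proved consistency but no rate.

## Appendix: Proofs

For $f\in C^\infty(D)$ write $\hat f(\xi)=\int_Df(x)e^{-ix\cdot\xi}dx$, $\xi\in\mathbb C^2$. We abbreviate $F_W=F_{W,1}$. Since $F_{\widetilde W}(\xi)=\overline{F_W(\bar\xi)}$, the PSF extends to the entire function
$$h_W=F_W\,F_{\widetilde W}\,q_W.\tag{2}$$
A function is *flat* at a point if all its derivatives, including its value, vanish there.

### A.1. The dark rings

Define a formal series $a_f(\theta,\tau)=\sum_{j\ge0}a_{f,j}(\theta)\tau^j$ by
$$\int_Df(x)e^{(x\cdot\omega-1)/\tau}dx\sim\sqrt{2\pi}\,\tau^{3/2}a_f(\theta,\tau),\qquad\tau\downarrow0.\tag{3}$$

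**Lemma 1.** *The expansion (3) holds uniformly in $\theta$, with smooth coefficients and $a_{f,0}=f(\omega)$. For $\operatorname{Re}z\ge0$ and $|z|\ge1$,*
$$\hat f(z\omega)\sim\sqrt{2\pi}\,z^{-3/2}\Big\{e^{-i(z-3\pi/4)}a_f(\theta,i/z)+e^{i(z-3\pi/4)}a_f(\theta+\pi,-i/z)\Big\}.\tag{4}$$
*Truncation after $M$ terms leaves an error of at most $C_M\|f\|_{C^s}|z|^{-M-3/2}e^{|\operatorname{Im}z|}$, where $s=s(M)$. If $f$ is flat at $\omega(\theta_0)$, then every $a_{f,j}$ is flat at $\theta_0$.*

*Proof.* Integration along chords gives
$$\hat f(z\omega)=\int_{-1}^1\sqrt{1-u^2}\,g(\theta,u)e^{-izu}du,\qquad g(\theta,u)=\int_{-1}^1f\big(u\omega+t\sqrt{1-u^2}\,\omega^\perp\big)dt .$$
The last integral is a smooth even function of the square root. Hence $g$ is smooth up to $u=\pm1$ [Whitney (1943)].

Write $g$ as a polynomial in $u$ plus $(1-u^2)^N$ times a smooth function. The polynomial contributes derivatives of $J_1(z)/z$, whose classical expansions have the form (4). After $N$ integrations by parts, the remainder contributes $O(|z|^{-N}e^{|\operatorname{Im}z|})$. The choices $z=\pm i/\tau$ give (3) and identify the two series.

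Finally, $\partial_\theta a_f=a_{\partial_\theta f}$, and the integral in (3) is $O(\tau^N)$ for all $N$ if $f$ is flat at $\omega$. ∎

For $f=\alpha e^{i\kappa W}$ let $L_W=\log a_f$, with constant term $i\kappa W(\omega)$. Put
$$\Lambda_W(\theta,\tau)=L_W(\theta,\tau)-L_W(\theta+\pi,-\tau)=\sum_{j\ge0}\Lambda_{W,j}(\theta)\tau^j .$$

To compute with these series, let $\mathsf E=\mathsf E_{\theta,\tau}$ denote expectation under the density on $D$ proportional to $\alpha(x)e^{x\cdot\omega/\tau}$. Up to a real series not depending on $W$ or $\theta$, the series $L_W$ is the expansion of $\log\mathsf Ee^{i\kappa W}$.

Fix $\theta_0$ and set $\theta=\theta_0+\varepsilon\vartheta$ and $\tau=\varepsilon^2$. Write the polar coordinates of the random point as $(1-\varepsilon^2Y,\ \theta_0+\varepsilon X)$. Then $x\cdot\omega=(1-\varepsilon^2Y)\cos\varepsilon(X-\vartheta)$. Moreover, $1-r\cos\varphi\ge c(1-r+\varphi^2)$ for $|\varphi|\le\pi$. By dominated convergence, as $\varepsilon\to0$,
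$$(X,Y)\ \longrightarrow\ N(\vartheta,1)\otimes\operatorname{Exp}(1),\quad\text{with convergence of all moments.}\tag{5}$$

Take $\vartheta=0$, so that $\mathsf EX=0$. Taylor's formula shows that the coefficient of $\tau$ in $L_W$ is a real constant plus $i\kappa(\frac12\partial_\theta^2W-\partial_rW)-\frac12\kappa^2(\partial_\theta W)^2$. For $\kappa=1$ we obtain, with a real constant $c_0$,
$$\Lambda_{W,0}=2iW^-(\omega),\qquad \Lambda_{W,1}=c_0-(\partial_\theta W^+)^2-(\partial_\theta W^-)^2-i\chi_W .\tag{6}$$

**Lemma 2.** *The following statements hold uniformly in $\theta$, and uniformly for $W$ in a bounded subset of $C^\infty(D)$.*

(a) *The zeros of $z\mapsto F_W(z\omega)$ of large modulus are simple. Those with positive real part are $z_l=l\pi+5\pi/4+W^-(\omega)+O(1/l)$, and they satisfy, to all orders in $1/z_l$,*
$$e^{2i(z_l-3\pi/4)}\sim-\exp\Lambda_W(\theta,i/z_l).\tag{7}$$
*The other large zeros are obtained by replacing $\omega$ with $-\omega$. At a large zero the derivative has modulus of exact order $|z|^{-3/2}$. For large $z$ at distance at least $1/10$ from the zeros, $|F_W(z\omega)|\ge c|z|^{-3/2}e^{|\operatorname{Im}z|}$.*

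(b) *If $|\chi_W(\theta)|$ is bounded away from zero, then $|F_{\widetilde W}(z\omega)|\ge c|z|^{-5/2}$ at every large zero $z$ of $F_W(\cdot\,\omega)$.*

(c) *There is $c>0$ such that $|q_W(z\omega)|\ge c|z|^{-3}$ for all large $z$ with $|\operatorname{Im}z|\le c$.*

*Proof.* For $\operatorname{Re}z\geq0$, formula (4) gives
$$F_W(z\omega)=2\sqrt{2\pi}\,z^{-3/2}e^{iW^+(\omega)}\big\{\cos(z-3\pi/4-W^-(\omega))+O(e^{|\operatorname{Im}z|}/|z|)\big\}.\tag{8}$$
Part (a) follows from Rouché's theorem, Cauchy's estimates and (4).

Taking moduli in (7) and using (6), we find $\operatorname{Im}z_l=-\chi_W(\theta)/(2\operatorname{Re}z_l)+O(l^{-2})$. Hence
$$|F_{\widetilde W}(z_l\omega)|=|F_W(\bar z_l\omega)|\asymp|z_l|^{-3/2}|\operatorname{Im}z_l|,$$
which proves (b).

Part (c) is trivial in the wide-field case. In the confocal case, apply (8) to the wavefronts $\mu(W+y'\cdot x)$ and integrate against $p(y')$. In a horizontal strip, for $\operatorname{Re}z>0$, this gives
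$$q_W(z\omega)=\frac{4\pi}{(\mu z)^3}\Big\{1+\int\cos\big(2\mu(z-W^-(\omega)-y'\cdot\omega)-3\pi/2\big)p(y')\,dy'+O(1/|z|)\Big\}.$$
The integral is at most $|\hat p(2\mu\omega)|\cosh(2\mu\operatorname{Im}z)$ in modulus. Since $p$ is a probability density, $\max_\omega|\hat p(2\mu\omega)|<1$. ∎

### A.2. Rigidity at the rim

Fix $\omega_0=\omega(\theta_0)$. Give $\theta-\theta_0$ weight one, and give $1-r$ and $\tau$ weight two. For a wavefront $U$, let $w(U)$ be the least weight of a nonzero term in the Taylor series of $U^+$ or $U^-$ at $\omega_0$. Thus $w(U)=\infty$ exactly when $U$ is flat at $\pm\omega_0$.

We treat finite and infinitesimal perturbations together. For a quantity $Q_W$ depending on the wavefront, $\delta Q$ denotes one of the following:

- the difference $Q_{W+U}-Q_W$, in which case we put $\bar W=W+U/2$;
- the derivative of $Q_{W+tU}$ at $t=0$, in which case we put $\bar W=W$.

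Expansions of the derivatives follow by applying Lemma 1 to $i\kappa U\alpha e^{i\kappa W}$.

**Lemma 3.** *Suppose that $\partial_\theta W(\pm\omega_0)=0$ and $2\le w=w(U)<\infty$. Suppose also that $\delta h=0$, and that $\delta\Lambda=0$ for $\kappa=1$ and all $\theta$ near $\theta_0$. Put $\bar A=\partial_\theta^2\bar W^+(\omega_0)$ and $\bar B=\partial_r\bar W^+(\omega_0)$. Then there are an integer $m\ge0$ and an even integer $j\ge0$ such that*
$$m+2j=w,\qquad \bar Am=\bar Bj,\qquad(\bar A+\bar B)\,m(m-1)=0.\tag{9}$$

*Proof.* *Step 1: expansion of $\delta L$.* Let $W_t=W+tU$, $0\le t\le1$. In the scaling (5), we have $U=O(\varepsilon^w)$ and $W_t-W_t(\omega_0)=O(\varepsilon^2)$ in every moment norm. Therefore
$$\frac d{dt}\log\mathsf Ee^{i\kappa W_t}=i\kappa\frac{\mathsf E[Ue^{i\kappa W_t}]}{\mathsf Ee^{i\kappa W_t}}=i\kappa\,\mathsf EU-\kappa^2\operatorname{Cov}(U,W_t)+O(\varepsilon^{w+4}).$$
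A monomial $(\theta-\theta_0)^m\tau^j$ scales to $\varepsilon^{m+2j}\vartheta^m$, and the estimate holds for every $\vartheta$. It therefore gives an identity of formal series in all weights up to $w+3$. We write $\equiv$ for such identities.

The same argument applies at $-\omega_0$, since $\mathsf E_{\theta+\pi,\tau}f=\mathsf E_{\theta,\tau}f(-\,\cdot)$. For both meanings of $\delta$ we get
$$\begin{aligned}\delta L(\theta,\tau)&\equiv i\kappa(G^++G^-)-\kappa^2(C^++C^-),\\ \delta L(\theta+\pi,\tau)&\equiv i\kappa(G^+-G^-)-\kappa^2(C^+-C^-).\end{aligned}$$
Here $G^\pm$ is the expansion of $\mathsf EU^\pm$, and $C^\pm$ is the expansion of
$$\operatorname{Cov}(U^+,\bar W^\pm)+\operatorname{Cov}(U^-,\bar W^\mp).$$
These four series are real and do not depend on $\kappa$. A subscript $j$ denotes the coefficient of $\tau^j$.

*Step 2: the condition on $\Lambda$.* The real and imaginary parts of $\delta\Lambda=0$, for $\kappa=1$, give
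$$G^-_j\tau^j\equiv C_j^-\tau^j\equiv0\quad(j\text{ even}),\qquad G^+_j\tau^j\equiv C^+_j\tau^j\equiv0\quad(j\text{ odd}).\tag{10}$$
It follows that $\delta\Lambda\equiv0$ for every $\kappa$, in particular for $\kappa=\mu$.

*Step 3: the condition on $h$.* Give $1/\rho$ weight two and put $M_\kappa=\operatorname{Re}\delta L(\theta,i/(\kappa\rho))$, for real $\rho$. By (10),
$$M_\kappa\equiv-\sum_{j\text{ even}}(-1)^{j/2}\kappa^{2-j}C_j^+\rho^{-j}+\sum_{j\text{ odd}}(-1)^{(j+1)/2}\kappa^{1-j}G_j^-\rho^{-j}.\tag{11}$$
So the sign of each Taylor coefficient of weight at most $w+3$ does not depend on $\kappa$. We claim that $M_\kappa\equiv0$.

Suppose not, and let $w'\le w+3$ be the least weight that occurs. Consider points $y=\rho\,\omega(\theta_0+\varepsilon\vartheta)$ with $\varepsilon=\rho^{-1/2}$ and $\vartheta$ bounded. At these points $M_\kappa=\varepsilon^{w'}m_\kappa(\vartheta)+O(\varepsilon^{w'+1})$, where $m_\kappa$ is a nonzero polynomial.

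Since $\delta\Lambda\equiv0$, both terms in (4) undergo the same relative change, up to $O(\varepsilon^{w+4})$. Hence
$$\delta k_\kappa(y)=2\varepsilon^{w'}m_\kappa(\vartheta)\,k_{W,\kappa}(y)+O(\rho^{-3}\varepsilon^{w'+1}).\tag{12}$$
By (8), $\rho^3k_{W,1}(y)$ does not tend to zero for fixed $\vartheta$. In the wide-field case, $\delta h=0$ thus gives $m_1=0$, a contradiction.

In the confocal case, a bounded translation of $y$ changes $\vartheta$ by $O(\varepsilon)$ and $\varepsilon$ by $O(\varepsilon^3)$. So (12), with $\kappa=\mu$, remains true when $k_\mu$ is replaced by $q$. Therefore
$$0=\delta h(y)=2\varepsilon^{w'}(m_1+m_\mu)(\vartheta)\,h_W(y)+O(\rho^{-6}\varepsilon^{w'+1}).$$
By (8) and Lemma 2(c), this forces $m_1+m_\mu=0$. That is impossible, because corresponding coefficients have the same sign. The claim follows.

Combining the claim with (10) and (11), we have
$$G^-\equiv0,\qquad C^+\equiv0,\qquad G_j^+\tau^j\equiv0\quad(j\text{ odd}).\tag{13}$$

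*Step 4: the leading weight.* Now let $X\sim N(\vartheta,1)$ and $Y\sim\operatorname{Exp}(1)$ be independent. Let $u^\pm(X,Y)$ be the part of weight $w$ in the Taylor series of $U^\pm$. By (5), the part of weight $w$ in $G^\pm$ is represented by the polynomial $\vartheta\mapsto Eu^\pm(X,Y)$.

We have $EX^mY^j=j!\,\vartheta^m+{}$lower powers. So expectation is injective on polynomials of weight exactly $w$. By (13), $u^-=0$. Hence $u^+\ne0$, and
$$g(\vartheta)=Eu^+(X,Y)=\sum_{m+2j=w}g_m\vartheta^m$$
is a nonzero polynomial in which, by (13), only even $j$ occur.

The part of weight two in $\bar W^+$ is $\bar AX^2/2-\bar BY$. The part of weight $w+2$ in $C^+\equiv0$ therefore reads
$$\operatorname{Cov}(u^+,\bar AX^2/2-\bar BY)=0.$$
Gaussian integration by parts gives $\operatorname{Cov}(u^+,X^2/2)=\vartheta g'+g''/2$ and $E[X\partial_Xu^+]=\vartheta g'+g''$. Also $\operatorname{Cov}(Y^j,Y)=jEY^j$, and $X\partial_Xu^++2Y\partial_Yu^+=wu^+$ by homogeneity. Thus
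$$\operatorname{Cov}(u^+,Y)=E[Y\partial_Yu^+]=\tfrac12(wg-\vartheta g'-g'').$$
Substituting, we obtain
$$\sum_{m+2j=w}g_m\Big\{(\bar Am-\bar Bj)\vartheta^m+\tfrac12(\bar A+\bar B)m(m-1)\vartheta^{m-2}\Big\}=0.$$
All $m$ with $g_m\ne0$ are congruent to $w$ modulo 4. So no two terms in this sum involve the same power of $\vartheta$, and any such $m$ satisfies (9). ∎

### A.3. Proof of Theorem 1

By Section 2.3, $h_V=h_W$. Adding the same tilt to $V$ and $W$, we may assume $\partial_\theta W^-(\omega_0)=0$. Then $\partial_\theta W(\pm\omega_0)=0$. Assumption 1 gives $\chi_W(\theta_0)=2B-A\neq0$. In this proof $\Lambda$ refers to $\kappa=1$.

*Step 1: choice of the twin.* Fix $\theta$. By (2) and Lemma 2(a), (c), each large zero $z_l$ of $F_W(\cdot\,\omega)$ is a zero of $F_V(\cdot\,\omega)$ or of $F_{\widetilde V}(\cdot\,\omega)$. One alternative occurs infinitely often. By (7), the formal series $\exp\Lambda_W(\theta,\cdot)$ equals $\exp\Lambda_V(\theta,\cdot)$ or $\exp\Lambda_{\widetilde V}(\theta,\cdot)$.

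In either case (6) shows that $V^--W^-$ takes values in $\pi\mathbb Z$ on the rim. Being continuous and odd, it vanishes there. So for each $\theta$, the series $\Lambda_W(\theta,\cdot)$ equals $\Lambda_V(\theta,\cdot)$ or $\Lambda_{\widetilde V}(\theta,\cdot)$.

Replace $V$ by its twin if necessary, so that the first alternative holds at $\theta_0$. Then $\chi_V(\theta_0)=\chi_W(\theta_0)\ne0$. Since $\chi_{\widetilde V}=-\chi_V$, continuity excludes the second alternative near $\theta_0$. Hence $\Lambda_V=\Lambda_W$ near $\theta_0$.

The real part of $\Lambda_{V,1}=\Lambda_{W,1}$ now gives $\partial_\theta V^+(\omega_0)=0$. After adding a constant to $V$, the difference $U=V-W$ has $w(U)\ge2$.

*Step 2: $U$ is flat at $\pm\omega_0$.* Otherwise Lemma 3 applies to the difference.

If $w=2$, then $(m,j)=(2,0)$, and (9) gives $\bar A=\bar B=0$. But $2\bar B-\bar A=\frac12(\chi_V+\chi_W)(\theta_0)\ne0$.

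If $w\ge3$, then $\bar A=A$ and $\bar B=B$. The case $A+B=0$ would give $B(m+j)=0$, which is impossible. So $m\le1$, and hence $j\ge2$. Now $m=0$ gives $B=0$, while $m=1$ gives $A/B=j$. Both contradict Assumption 1.

*Step 3: from the rim to the disc.* Put $H=F_V-F_W$ and expand
$$H(z\omega_0+\zeta\omega_0^\perp)=\sum_{\nu\ge0}H_\nu(z)\zeta^\nu .$$
Each $H_\nu$ is the transform, along the line through $\omega_0$, of a function that is flat at $\pm\omega_0$. By Lemma 1,
$$H_\nu(z)=O(|z|^{-M}e^{|\operatorname{Im}z|})\qquad\text{for every }M.\tag{14}$$

The same bound holds for $(F_{\widetilde V}-F_{\widetilde W})(z\omega_0)$. By Lemma 2(b), (c), it follows that $F_{\widetilde V}q_V\neq0$ at $z\omega_0$ for every large zero $z$ of $F_W(\cdot\,\omega_0)$. By (2), the quotient
$$H/F_W=\frac{F_{\widetilde W}\,q_W}{F_{\widetilde V}\,q_V}-1$$
is holomorphic in a neighborhood in $\mathbb C^2$ of each such point.

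Suppose $H\ne0$, and let $\nu$ be the least index with $H_\nu\ne0$. Then $H_\nu(z)/F_W(z\omega_0)$ is the coefficient of $\zeta^\nu$ in $H/F_W$, so it has no poles of large modulus. By (14) and Lemma 2(a), it is $O(|z|^{-M})$ for every $M$ away from the zeros. By the maximum principle, the same bound holds near them.

A function that is holomorphic near infinity and vanishes there to infinite order is zero. This contradiction shows that $H=0$. Thus $e^{iV}=e^{iW}$, and $V-W$ is constant by continuity. ∎

### A.4. Proof of Theorem 2

Let $(A_1,B_1)$ and $(A_2,B_2)$ be the values of $(A,B)$ at a maximum and at a minimum point of $W^+$ on the rim. Then $A_1\le0\le A_2$.

(a) If $\partial_rW^+>0$ on the rim, then $B_1>0$ and $A_1/B_1\le0$. If $\chi_W>0$, then $0\le A_2<2B_2$. The opposite signs follow by passing to the twin.

(b) Scale $\Phi$ to have slope one at the rim. Adding $t\Phi$ preserves the two points and the numbers $A_i$, and adds $t$ to $B_i$. An exceptional $t$ therefore belongs to both of the sets
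$$\mathcal T_i=-B_i+\{0,A_i/2,A_i/4,A_i/6,\dots\},\qquad i=1,2 .$$
Each $\mathcal T_i$ is bounded, and $-B_i$ is its only possible accumulation point. So the intersection is finite if $B_1\ne B_2$. Moreover, $\mathcal T_1\subset(-\infty,-B_1]$ and $\mathcal T_2\subset[-B_2,\infty)$. Hence the intersection has at most one point if $B_1=B_2$, and it is empty if $B_1>B_2$.

(c) Consider the wavefronts having a critical point on the rim at which $A\ne0$ and $B/A$ lies outside the closed set $\{0,\frac12,\frac14,\frac16,\dots\}$. They form an open set, by the implicit function theorem. The set is dense, because a small even perturbation makes a maximum on the rim nondegenerate, and a small defocus then adjusts $B/A$. ∎

### A.5. Proof of Theorem 3

Suppose the assertion fails. Then there are $V_n\ne W_n$ in $\mathcal K$ such that $\|h_{V_n}-h_{W_n}\|_\infty^\gamma\le d_n/n$, where $d_n=\|V_n-W_n\|_\infty$.

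Along a subsequence, $V_n$ and $W_n$ converge in $C^\infty$ to two elements of $\mathcal K$ with the same PSF. By Theorems 1 and 2(a) and the normalizations in Assumption 2, the two limits are the same wavefront $W$. So $d_n\to0$ and, for large $n$,
$$\|h_{V_n}-h_{W_n}\|_\infty\le d_n^{1+\eta},\qquad\eta=\min(1,\gamma^{-1}-1).$$
We construct a nonconstant smooth solution of the linearized problem and then exclude it.

*Step 1: a representation on each line.* Put
$$\phi_n=\alpha(e^{iV_n}-e^{iW_n}),\qquad H_n=\hat\phi_n,\qquad F_n=F_{W_n}.$$
Consider points $z\omega$ with $|\operatorname{Im}z|\le1$. There $h_{V_n}-h_{W_n}=O(d_n^{1+\eta})$, by the Phragmén–Lindelöf principle for functions of exponential type. Both $H_n$ and $F_{\widetilde V_n}q_{V_n}-F_{\widetilde W_n}q_{W_n}$ are $O(d_n)$ there.

At a large zero $z$ of $F_n(\cdot\,\omega)$, formula (2) therefore gives $H_nF_{\widetilde W_n}q_{W_n}=O(d_n^{1+\eta})$. By Lemma 2, the residue of $(H_n/F_n)(\cdot\,\omega)$ at this zero is $O(d_n^{1+\eta}|z|^7)$, uniformly in $\theta$.

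Cover the directions by finitely many arcs. On each arc choose a radius $R_0$, beyond the thresholds in Lemma 2, such that $|F_W(z\omega)|$ is bounded below on $|z|=R_0$. Let $R_1$ be twice the largest of these radii. Define
$$N_n=\sup_{\xi\in\mathbb C^2,\ |\xi|\le R_1}|H_n(\xi)|,\qquad S_n(\theta,\rho)=\frac{\rho^9}{2\pi i}\oint_{|z|=R_0}\frac{H_n(z\omega)}{F_n(z\omega)}\,\frac{dz}{z^9(\rho-z)} .$$

The quotient $H_n/F_n$ is bounded on a sequence of circles with radii tending to infinity. By the residue theorem, $(H_n/F_n)(\rho\omega)-S_n(\theta,\rho)$ is the sum, over the zeros with $|z|>R_0$, of the residues multiplied by $\rho^9z^{-9}/(\rho-z)$. For real $\rho$ and each such zero, $|F_n(\rho\omega)|\le C|\rho-z|$. Hence
$$|H_n(\rho\omega)-F_n(\rho\omega)S_n(\theta,\rho)|\le Cd_n^{1+\eta}|\rho|^9,\qquad\rho\in\mathbb R,\ |\rho|\ge R_1.\tag{15}$$
In this range $S_n$ is a polynomial in $\rho$ of degree at most 8, with coefficients $O(N_n)$, plus a remainder $O(N_n)$.

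*Step 2: a nonzero limit.* By (15), $|H_n(\xi)|\le C(N_n+d_n^{1+\eta})(1+|\xi|)^9$ on $\mathbb R^2$. So the Sobolev norm of order $-11$ of $1_D\phi_n$ is $O(N_n+d_n^{1+\eta})$.

The functions $\phi_n$ are bounded in every $C^s(D)$. Interpolation between Sobolev norms on $D$ therefore gives $\|\phi_n\|_{C^s}\le(N_n+d_n^{1+\eta})^{1-o(1)}$ for each $s$. Since $\|\phi_n\|_\infty\asymp d_n$ and $N_n\le Cd_n$, we conclude that
$$N_n=d_n^{1+o(1)},\qquad\|\phi_n\|_{C^s}\le N_n^{1-o(1)}.$$

Along a subsequence, $1_D\phi_n/N_n$ converges weakly in that Sobolev space to a distribution $\phi$ supported in $D$. Its transform $H$ is the locally uniform limit of $H_n/N_n$ on $\mathbb C^2$. In particular, $H\ne0$. By (15), $H=F_WS$ for real $|\rho|\ge R_1$. Here $S=\lim S_n/N_n$ is given by the same contour integral with $H/F_W$ in place of $H_n/F_n$.

*Step 3: the limit is smooth.* Let $K_n=N_n^{-\eta/30}$. By (8), we can choose nine points in $[K_n,2K_n]$, with mutual distances of order $K_n$, at which $|F_n|\ge c\rho^{-3/2}$. At these points, Lemma 1 and (15) give
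$$|S_n|\le C\|\phi_n\|_{C^s}+Cd_n^{1+\eta}K_n^{21/2}\le N_n^{1-o(1)}.$$
By polynomial interpolation, the coefficients of $\rho,\dots,\rho^8$ in $S_n$ are at most $N_n^{1-o(1)}/K_n=o(N_n)$. Consequently
$$S(\theta,\rho)=\sum_{j\ge0}s_j(\theta)\rho^{-j}$$
is a convergent series, and the contour integral shows that the $s_j$ are real analytic. Because $S=H/F_W$, the definitions on different arcs agree, and $s_j(\theta+\pi)=(-1)^js_j(\theta)$.

We now use the transmission property [Boutet de Monvel (1971); Hörmander (1985), Section 18.2]. Consider a Fourier multiplier with a classical symbol of order zero, whose homogeneous term of degree $-j$ has parity $(-1)^j$ for every $j$. If it is applied to $1_Df$ with $f\in C^\infty(D)$, then the restriction of the result to the interior of $D$ is smooth up to the rim.

The function $S$, cut off near the origin, is such a symbol. Hence $\phi$ belongs to $L_2$ and is smooth on $D$.

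Since $\phi_n=i(V_n-W_n)\alpha e^{iW_n}+O(d_n^2)$, we have $\phi=iU\alpha e^{iW}$. Here $U$ is a smooth real function and $1_DU$ is the weak limit of $1_D(V_n-W_n)/N_n$. Thus $U\neq0$ and $\int_DU=0$, so $U$ is not constant. Dividing $h_{V_n}-h_{W_n}$ by $N_n$ and passing to the limit gives $\delta h=0$, where $\delta$ is the derivative in the direction $U$.

*Step 4: contradiction.* Compare the coefficients of $e^{\mp i\rho}$ in $H=F_WS$, using (4). For $\kappa=1$ this gives
$$\delta L(\theta,i/\rho)=S(\theta,\rho)=\delta L(\theta+\pi,-i/\rho).\tag{16}$$
Thus $\delta\Lambda=0$ for all $\theta$. By (6), $U^-=0$ and $\partial_\theta W^+\,\partial_\theta U^+=0$ on the rim.

Choose a minimum point $\omega_0$ of $W^+$ on the rim at which $\partial_\theta U^+=0$. If $W^+$ is constant on the rim, any critical point of $U^+$ will do. Otherwise take a boundary point of the set of minimizers, which is a limit of points where $\partial_\theta W^+\ne0$. Since $\chi_W>0$, we have $0\le A<2B$ at $\omega_0$.

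Subtract a constant from $U$ so that $w(U)\ge2$. This changes $S$ by a constant. Adding a tilt to $W$ translates $F_W$, $H$ and $S$, and the translated $S$ still has an expansion in powers of $1/\rho$. So the argument for (16) still gives $\delta\Lambda=0$, and we may arrange $\partial_\theta W(\pm\omega_0)=0$ in order to apply Lemma 3.

If $w(U)$ were finite, (9) and $A+B>0$ would give $m\le1$ and $j\ge2$. Then $A\ge Am=Bj\ge2B$, which is false. Hence $U$ is flat at $\pm\omega_0$.

Return to the untilted $W$. By (16) and Lemma 1, each $s_j$ is flat at $\theta_0$. Being analytic, it vanishes identically. So $S=0$, $H=0$ and $U=0$. The original $U$ was therefore constant, contrary to Step 3. ∎

### A.6. Proofs of Theorems 5 and 6

*Theorem 5.* The least squares inequality gives
$$\Delta^2\sum(f_{\hat W_\Delta}-f_W)^2(y_{ij})\le2\Delta^2\sum\epsilon_{ij}(f_{\hat W_\Delta}-f_W)(y_{ij})\le C\int_{\mathcal B}\Big|\Delta^2\sum\epsilon_{ij}e^{it\cdot y_{ij}}\Big|\,dt .$$
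The second step uses Fourier inversion and the uniform boundedness of $\hat f_V$. The right side has expectation $O(\Delta)$.

The functions $f_V$ are uniformly Lipschitz, so the Riemann sums converge uniformly in $V$. Thus $f_{\hat W_\Delta}\to f_W$ in probability, in $L_2$ of the field of view. The assertion follows from compactness, continuity of $V\mapsto f_V$ and Theorem 1. ∎

*Theorem 6.* The statistic $T_n(t)$ has mean $\hat f_W(t)$ and variance $n^{-1}\int f_W\le C/n$. Since $|\hat b|$ is bounded below on $\mathcal B$, Fourier inversion and the definition of $\hat W_n$ give
$$\|h_{\hat W_n}-h_W\|_\infty\le C\|\hat f_{\hat W_n}-\hat f_W\|_{L_2(\mathcal B)}\le2C\|T_n-\hat f_W\|_{L_2(\mathcal B)} .$$
This proves the first bound. The second follows from Theorem 3 and Jensen's inequality.

For the lower bound, note that $\sqrt{f_W(y)}$ is the $L_2$ norm of
$$F_{W,1}(y-y'')\,F_{W,\mu}\big(\mu(y-y''-y')\big)$$
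with respect to $p(y')\,dy'\,b(dy'')$. In the wide-field case the second factor is omitted. The triangle inequality and Plancherel's theorem give $\|\sqrt{f_V}-\sqrt{f_W}\|_2\le C\|V-W\|_\infty$.

The squared Hellinger distance between the two Poisson processes is therefore at most $Cn\|V-W\|_\infty^2$. Le Cam's two-point bound, applied to two points of the segment at distance $cn^{-1/2}$ with $c$ small, completes the proof. ∎
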